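# On the Sample Complexity of Certifying the Absence of Cancer Pathways

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search among $n$ genes for $k$ genes with mutually exclusive mutations should end either with such a set or with a proof that none exists. If all sets can be examined, $O(k\log n)$ samples suffice. We determine how many samples are needed when the proof must come from level $D$ of the sum-of-squares hierarchy of semidefinite relaxations.

Suppose that background mutations are independent with rate $1/k$, that $3\le D\le ck$, and that $D^2\log(k\log n)\le c\log n$ for a small constant $c$. Ruling out a strictly exclusive set of high coverage then takes $\Theta(k^2\log n/D)$ samples. Ruling out a set with exactly one mutation in a fixed fraction $f\in(1/2,1)$ of the samples takes $\Theta(k^3\log n/D^2)$. The bounds are unconditional, and the second lower bound applies to the relaxations of the integer program of Vandin, Raphael, and Upfal.

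That bound follows from a theorem on arbitrary mutation patterns. For fixed $k$, i.i.d. background entries, and $\Theta(\log n)$ samples, we characterize the value of the hierarchy for every symmetric per-sample score, at every level up to $k/6$. Up to absolute constant factors in the level and the sample size, the hierarchy proves exactly what can be proved by inspecting all sets of $D$ genes.

**Key words:** cancer pathways, mutual exclusivity, sample complexity, sum of squares.

## 1. INTRODUCTION

Tumors rarely carry mutations in two genes of the same driver pathway. Pathways can therefore be sought *de novo*, by optimizing an exclusivity score over sets of genes (Vandin et al., 2012; Leiserson et al., 2013). Vandin et al. (2016) asked how many samples are needed to find such a set, or to conclude that there is none. Treating mutation frequencies as constants, they obtained bounds of order $k\log(n/k)$. They gave an integer linear program (ILP) for the *best XOR*, the $k$-set with exactly one mutation in the most samples, and a covariance algorithm for a narrower model. They also proposed their analysis as a framework for other combinations of genomic features.

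These bounds tell when spurious pathways cease to exist. They do not tell when their absence can be established without examining about $n^k$ sets. The covariance algorithm gives no such guarantee, since it does not bound the optimum of the ILP. Bounds on an optimum normally come from convex relaxations, and the sum-of-squares (SoS) hierarchy (Parrilo, 2000; Lasserre, 2001) is the strongest of the standard families. Its level $D$ has size $n^{O(D)}$ when the number of samples is polynomial in $n$.

For random constraint satisfaction problems, the power of SoS is governed, for every predicate, by the existence of $t$-wise uniform distributions (Kothari et al., 2017). For the selection of a few columns of a random matrix, the results known to us concern particular problems. The closest are on sparse principal component analysis (Ma and Wigderson, 2015; Potechin and Rajendran, 2020). The latter work reaches much higher levels than we do. However, it takes $k$ polynomial in $n$, loses a polynomial factor in the sample size, and meets the sparsity constraint only approximately. For the same problem, Ding et al. (2024) trade time for signal strength by enumerating small subsets, and support their tradeoff with low-degree lower bounds. Hopkins et al. (2017) relate SoS to spectral methods for robust planted problems, and Barak et al. (2011) study relaxations under subsampling of the variables.

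### 1.1. Contributions

We give matching upper and lower bounds for two formulations of mutual exclusivity, with background rate $1/k$ and in the range of $D$ stated in the abstract (Theorems 1, 2, and 5). Any fixed level of the hierarchy needs a factor of order $k^2$ more samples than exhaustive search to rule out a good XOR. Tolerating errors costs a factor of order $k/D$ over strict exclusivity.

We also give a computational counterpart to the framework of Vandin et al. (2016). Theorem 4 shows, for $n$ large relative to the other parameters, that SoS cannot exclude a pattern whose restrictions to small sets of genes are statistically inconspicuous. All data-dependent constraints that define the score hold exactly. For fixed $k$ and symmetric scores, Theorem 6 turns this into a characterization by a convex program that does not depend on $n$.

Our candidate solutions follow known ideas. The moments in section 2.3 are of the kind used for cliques by Feige and Krauthgamer (2003) and Meka et al. (2015). The projected likelihood ratio in section 2.5 is a form of pseudo-calibration (Barak et al., 2016). The new step is the proof of positivity. We begin with an ideal genome that contains every possible column, and replace it by the observed genes for one member of the pathway at a time. Each replacement is controlled by a Schur complement and a matrix Hoeffding bound.

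## 2. METHODS AND ALGORITHMS

### 2.1. Model

The data form a matrix $X\in\Sigma^{m\times n}$, with $m$ samples as rows and $n\ge k$ genes as columns. The alphabet $\Sigma$ is finite with $|\Sigma|\ge2$. The entries are independent with law $q$, and $p=\min_x q(x)>0$.

A *solution* is a tuple $g=(g_1,\dots,g_k)$ of distinct genes; we call its positions *slots*. A *score* $\varphi:\Sigma^k\to[0,1]$ defines the objective
$$\Phi(g)=\frac1m\sum_{r=1}^m\varphi(X_{r,g_1},\dots,X_{r,g_k}).$$

For $A\subseteq[k]$ and $R\subseteq[m]$, a function of $g$ is *$(A,R)$-local* if it is determined by the genes in the slots $A$ together with the entries of all $k$ genes in the rows $R$. Let $V_D$ be the span of the $(A,R)$-local functions with $|A|,|R|\le D$. A *pseudo-expectation of level $D$* is a linear functional $\tilde E$ on the real functions of $g$ such that $\tilde E1=1$ and $\tilde EF^2\ge0$ for all $F\in V_D$. Put
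$$\mathrm{SOS}_D=\sup_{\tilde E}\tilde E\Phi .$$
If $f<\mathrm{SOS}_D$, there is no proof of $\Phi\le f$ of the form $f-\Phi=\sum_iF_i^2$ with $F_i\in V_D$.

The level-$D$ *Lasserre relaxation* of a 0-1 program optimizes over normalized linear functionals on the polynomials of degree at most $2D$. They must vanish on multiples of the equality constraints, including $x^2=x$. They must be nonnegative on squares, and on $sF^2$ whenever $s\ge0$ is a linear constraint and $\deg F<D$.

For pathways we take $\Sigma=\{0,1\}$ and $q(1)=1/k$. Background genes are then mutated as often as the members of a balanced pathway that covers each sample once. We consider two programs.

**Best XOR.** Here $\varphi(x)=1$ if $x$ has exactly one 1, and $\varphi(x)=0$ otherwise. With $s_r=\sum_jX_{r,j}x_j$, the ILP of Vandin et al. (2016) maximizes $\sum_r(y_r-z_r)$ over 0-1 variables subject to
$$\sum_jx_j=k,\qquad s_r\ge y_r,\qquad kz_r\ge s_r-y_r .$$
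Substitute $x_j=\sum_a\mathbf 1[g_a=j]$, $y_r=\mathbf 1[s_r\ge1]$, and $z_r=\mathbf 1[s_r\ge2]$. The equalities become identities, and each slack becomes the square of a function of one row. Hence the level-$D$ Lasserre value of this ILP is at least $m\cdot\mathrm{SOS}_D$.

**Strict exclusivity.** Maximize the coverage $\frac1m\sum_rs_r$ over 0-1 variables, subject to $\sum_jx_j\le k$ and to $x_ix_j=0$ whenever genes $i\ne j$ are mutated in a common sample (compare Lu and Lu, 2014). Let $\mathrm{LAS}_D$ be its level-$D$ Lasserre value.

For $k\ge3$, a set of at most $k$ genes has exactly one mutation in a sample with probability at most $4/9$. By Hoeffding's inequality, once $m\ge216k\ln n$, both $\max_g\Phi(g)$ and the optimal strict coverage are at most $1/2$ with probability at least $1-1/n$.

In the statements about pathways, $\varepsilon\in(0,1/4)$ is fixed, the constants $c$ (small) and $C$ (large) depend only on $\varepsilon$, and we assume
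$$3\le D\le ck,\qquad D^2\ln(k\ln n)\le c\ln n. \tag{1}$$
This forces $k$ and $n$ to be large when $c$ is small.

We use two standard tools.

* *Matrix Hoeffding* (Tropp, 2012, Theorem 1.3). Let $Y_1,\dots,Y_N$ be independent, centered, symmetric $d\times d$ matrices of norm at most $H$. Then $\Pr[\lambda_{\max}(\frac1N\sum_iY_i)\ge t]\le d\,e^{-Nt^2/(8H^2)}$.
* *Orthogonal decomposition* (O'Donnell, 2014, section 8.3). A function $F$ of independent variables is a sum of orthogonal components $F^{=\alpha}$, indexed by sets $\alpha$ of variables. Its conditional expectation given a set $\Gamma$ of variables is $E_\Gamma F=\sum_{\alpha\subseteq\Gamma}F^{=\alpha}$.

### 2.2. Upper bounds on the sample size

Both certificates below are found by scanning all sets of $D$ genes, in $O(Dmn^D)$ operations.

**Theorem 1.** *Assume $q(1)=1/k$ and (1). Each of the following holds with probability at least $1-1/n$.*

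*(a) If $m\ge Ck^2\ln n/D$, then $\mathrm{LAS}_D\le\varepsilon$.*

*(b) If $m\ge Ck^3\ln n/D^2$, then $\mathrm{SOS}_D\le\frac12+\varepsilon$ for the best XOR.*

**Proof.** Let $\theta=D/k$, and take $c\le\varepsilon/14$.

(a) Given $D$ genes, a sample has two of them mutated with probability at least $\binom D2k^{-2}(1-\theta)\ge\theta^2/8$. Thus, except with probability $n^De^{-m\theta^2/8}+ne^{-m/(3k)}\le1/n$, every strictly exclusive set has fewer than $D$ genes and every gene has at most $2m/k$ mutations. Every such set then has coverage at most $2\theta\le\varepsilon$.

For a strictly exclusive $S$, let $I_S=\sum_T(-1)^{|T\setminus S|}\prod_{j\in T}x_j$, where $T\supseteq S$ ranges over strictly exclusive sets. This is the indicator of $S$, and it has degree less than $D$. Modulo the equality constraints,
$$I_S^2=I_S,\qquad \sum_SI_S=1,\qquad x_j=\sum_{S\ni j}I_S .$$
So every feasible functional gives a probability distribution on strictly exclusive sets with the same objective value.

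(b) For a vector in $\{0,1\}^k$ with $s$ ones, let $\pi_j(s)$ be the probability that a random set of $D$ slots contains exactly $j$ of them. Let $b_j=\binom kj/\binom Dj$. For $s\ge j$,
$$b_j\pi_j(s)=\binom sju_j(s),\qquad u_j(s)=\prod_{i=0}^{D-j-1}\frac{(k-s-i)_+}{k-j-i}\le1 .$$
We have $u_j(j)=1$ and $u_1(s)\ge1-(s-1)\theta$, and $u_2(s)\le u_3(s)$ for $s\ge3$. Put
$$\Psi=b_1\pi_1-2b_2\pi_2+3b_3\pi_3 .$$
Then $\Psi(0)=0$, $\Psi(1)=1$, $\Psi(2)\ge-2\theta$, and $\Psi(3)\ge-6\theta$. For $s\ge4$ we have $\Psi(s)\ge0$, because $3\binom s3\ge2\binom s2$. Hence $\varphi\le\Psi+6\theta$.

For a set $S$ of $D$ genes, let $f_j(S)$ be the fraction of samples in which exactly $j$ of them are mutated. Put $\psi=b_1f_1-2b_2f_2+3b_3f_3$. Since $b_jEf_j=\binom kjk^{-j}(1-1/k)^{D-j}$, we have $b_jEf_j\le1/j!$ and $b_2Ef_2\ge(1-\theta)/2$. Thus $E\psi\le\frac12+\theta$.

Also $Ef_j\ge\theta^3/54$ for $j=1,2,3$. By the Chernoff bound, all these $f_j(S)$ are within a factor $1\pm\varepsilon/5$ of their means, except with probability $6n^De^{-\varepsilon^2m\theta^3/4050}\le1/n$. In that case $\psi(S)\le\frac12+\theta+\frac\varepsilon2$ for all $S$. Finally,
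$$\tfrac12+\varepsilon-\Phi(g)=\frac1m\sum_r(\Psi+6\theta-\varphi)(\text{row }r)+\binom kD^{-1}\sum_{|A|=D}\Big(\tfrac12+\varepsilon-6\theta-\psi(g_A)\Big).$$
Each summand is a nonnegative local function, and so is the square of an element of $V_D$. ■

### 2.3. Lower bound for strict exclusivity

This case shows the method in its simplest form.

**Theorem 2.** *Assume $q(1)=1/k$ and (1). If $k\ln n\le m\le ck^2\ln n/D$, then $\mathrm{LAS}_D\ge1-\varepsilon$ with probability at least $1-1/n$.*

**Proof.** Let $w=\lfloor m/k\rfloor$, $\lambda=1-\varepsilon/2$, and $N=\lfloor n/(2k(m+1))\rfloor$. Since $w$ is a mode of $\mathrm{Bin}(m,1/k)$, a gene has exactly $w$ mutations with probability at least $1/(m+1)$. Except with probability $e^{-n/(8(m+1))}$, we can give the slots disjoint lists of $N$ such genes. Conditionally on the mutation counts, their columns are independent uniform $w$-subsets of $[m]$.

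For a sequence $S$ of $s$ such subsets, let $\rho(S)=0$ unless they are disjoint. If they are, let $\rho(S)$ be the reciprocal of the probability that $s$ uniform subsets are disjoint. For disjoint $S$ with $s<2D$, the ratio $\rho(S,\omega)/\rho(S)$ depends on $S$ only through its union. It has mean 1 for uniform $\omega$, and it is at most
$$\Big(1-\frac{2D}{k-1}\Big)^{-w}\le e^{5Dm/k^2}\le\ell:=n^{5c}.$$
Call a list *regular* if the ratio has average at most 2 over the list for every such $S$. A list is irregular with probability at most $2^me^{-2N/\ell^2}$.

At *stage $j$*, the first $j$ slots range over their lists and the others range over all $w$-subsets. For an assignment $S$ of values to some of the slots, let $\nu(S)$ be its probability under independent uniform values, and put
$$y(S)=\lambda^{|S|}\nu(S)\rho(S).$$
Set $y(S\cup T)=0$ if $S$ and $T$ conflict in a slot. Define the matrix
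$$H_j[S,T]=\frac{y(S\cup T)}{\sqrt{y(S)y(T)}},$$
indexed by the assignments of size at most $D$ with $y>0$. We claim that $H_j\succeq\gamma_jI$, where
$$\gamma=(\lambda(1-\lambda))^D(k+1)^{-2D},\qquad\gamma_j=(1-j/k)\gamma .$$

*Stage 0.* Draw a uniform tuple $\xi$ of $k$ disjoint $w$-subsets, and retain each slot independently with probability $\lambda$. Let $x_S$ indicate that $S$ is part of the retained assignment, so that $Ex_S=y(S)$. For $F=\sum_Sf_Sx_S$ we must show that $EF^2\ge\gamma\sum_Sf_S^2y(S)$.

Given $\xi$, the function $F$ is a multilinear polynomial of degree at most $D$ in the retention bits. Expand it in the orthonormal basis of products of standardized bits. By Cauchy–Schwarz, each monomial coefficient has square at most $(k+1)^D(\lambda(1-\lambda))^{-D}E[F^2\mid\xi]$. Summing over the at most $(k+1)^D$ coefficients and averaging over $\xi$ gives the claim.

*From stage $j$ to stage $j+1$.* Assume that the first $j$ lists are regular, and let $b=j+1$. Group the indices of $H_j$ by their value $\omega$ in slot $b$, with one more group for the indices that omit $b$. Blocks between distinct values vanish.

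Write $H^\circ$ for the diagonal block of the indices omitting $b$, and $C_\omega$ for the diagonal block of $\omega$. Write $\sqrt{\nu(\omega)}B_\omega$ for the block between them. None of $H^\circ,B_\omega,C_\omega$ depends on the measure used in slot $b$. Indeed, with $y_\omega(S)=\lambda^{|S|}\nu(S)\rho(S,\omega)\le\ell y(S)$,
$$B_\omega[S,T]=\frac{\sqrt\lambda\,y_\omega(S\cup T)}{\sqrt{y(S)y_\omega(T)}},\qquad C_\omega[S,T]=\frac{y_\omega(S\cup T)}{\sqrt{y_\omega(S)y_\omega(T)}}.$$
Summing over one new slot at a time and using regularity, we get
$$\sum_Ty_\omega(S\cup T)\le\ell(2k+2)^Dy(S),\qquad\sum_Sy_\omega(S\cup T)\le(2k+2)^Dy_\omega(T).$$
The Schur test gives $\|B_\omega\|^2\le\ell(2k+2)^{2D}$. Since $C_\omega\succeq\gamma_jI$, the matrices
$$Y_\omega=B_\omega(C_\omega-\gamma_{j+1}I)^{-1}B_\omega^\top$$
are positive semidefinite, with norm at most $H:=\ell(2k+2)^{2D}k/\gamma$.

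Taking the Schur complement in $H_j-\gamma_{j+1}I\succeq(\gamma/k)I$ gives
$$H^\circ-\gamma_{j+1}I-E_\omega Y_\omega\succeq(\gamma/k)I .$$
The Schur complement in $H_{j+1}-\gamma_{j+1}I$ is the same expression, with $E_\omega$ replaced by the average over list $b$. By matrix Hoeffding it is positive semidefinite, except with probability
$$(1+kN2^m)^D\exp\!\big(-N\gamma^2/(8k^2H^2)\big).$$
Under (1), each of $k,m,\ell,H,1/\gamma$ is $n^{O(c)}$, while $N=n^{1-O(c)}$. So all failure probabilities sum to at most $1/n$.

*The functional.* At stage $k$, give the value $y(S)$ to a multilinear monomial that corresponds to an assignment $S$, and the value 0 to every other multilinear monomial. Extend by $x_i^2=x_i$. The exclusivity constraints hold because $\rho$ vanishes on overlapping columns. Squares have nonnegative value because $H_k\succeq0$.

The slack $k-\sum_ix_i$ acts as $\sum_a(1-\sum_{i\in\text{list }a}x_i)$. Each term acts as an idempotent, so its product with $F^2$ acts as a square. The objective value is $\lambda kw/m\ge\lambda(1-1/\ln n)\ge1-\varepsilon$. ■

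### 2.4. From the ideal genome to the observed genes

General scores require functions of entire rows, and exactly $k$ genes. We now extend the replacement argument to that setting. Let $\Omega=\Sigma^m$, $\mu=q^m$, and $B=(1+m/p)^D$.

**Lemma 1.** *Let $\mathcal H$ be a finite-dimensional space with a positive semidefinite quadratic form $\|\cdot\|^2$, and let $W$ be a subspace. Let $U$ be a linear space of maps $\Omega\to\mathcal H$, each a sum of maps that depend on at most $D$ entries. Let $0<\eta\le M$, and let $G_\omega$ be quadratic forms with $|G_\omega(v)|\le M\|v\|^2$. Suppose that*
$$E_{\omega\sim\mu}G_\omega(u(\omega)+w(\omega))\ge\eta\,E_{\omega\sim\mu}\|u(\omega)+w(\omega)\|^2 \tag{2}$$
*for all $u\in U$ and all $w:\Omega\to W$. Draw $\omega_1,\dots,\omega_N$ independently from $\mu$. Except with probability $\dim U\cdot\exp(-N\eta^4/(128B^2M^4))$,*
$$\sum_iG_{\omega_i}(u(\omega_i)+w_i)\ge0\qquad\text{for all }u\in U\text{ and }w_1,\dots,w_N\in W .$$

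**Proof.** The forms $M\|\cdot\|^2\pm G_\omega$ are positive semidefinite, so vectors of norm zero lie in the kernel of $G_\omega$. We may therefore assume that $\|\cdot\|$ is a norm. Let $v^\perp$ be the component of $v$ orthogonal to $W$.

Taking $u=0$ and $w$ supported at one point shows that $G_\omega\ge\eta\|\cdot\|^2$ on $W$. Thus $Q_\omega(v)=\min_{w\in W}G_\omega(v+w)$ is a quadratic form in $v^\perp$. It is at most $M\|v^\perp\|^2$, and at least
$$\min_{t\ge0}\big(-M\|v^\perp\|^2-2Mt\|v^\perp\|+\eta t^2\big)\ge-\frac{2M^2}\eta\|v^\perp\|^2 .$$
Put $|u|^2=E\|u(\omega)^\perp\|^2$. Choosing the minimizers in (2) gives $EQ_\omega(u(\omega))\ge\eta|u|^2$.

Expand $u(\omega)^\perp$ in an orthonormal product basis of $L^2(\mu)$. Only basis functions involving at most $D$ entries occur. At any $\omega$, their squares sum to
$$\sum_{|R|\le D}\prod_{r\in R}\Big(\frac1{q(\omega_r)}-1\Big)\le B .$$
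By Cauchy–Schwarz, $\|u(\omega)^\perp\|^2\le B|u|^2$. So, on $U$ modulo $\{|u|=0\}$, the forms $u\mapsto Q_{\omega_i}(u(\omega_i))$ are independent, have norm at most $2BM^2/\eta$, and have mean at least $\eta I$. Apply matrix Hoeffding to the negatives of the centered forms, with $H=4BM^2/\eta$ and $t=\eta$. ■

Give the slots disjoint lists of $N=\lfloor n/k\rfloor$ genes. At stage $j$, the first $j$ slots are uniform on their lists and the others have law $\mu$, all independently. Write $E^j$ for the expectation at stage $j$. Write $V_D^j$ for the span of the local functions at that stage, defined as in section 2.1.

A point at any stage determines $k$ columns, so a function $h$ on $\Omega^k$ makes sense at every stage. For $T\subseteq[k]$ and $\omega\in\Omega^T$, let $h^{T,\omega}$ denote $h$ with the slots in $T$ frozen at $\omega$. We regard it as a function on $\Omega^k$ that ignores those slots.

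**Theorem 3.** *Let $L\ge1$, $0<\delta<1$, and $E^0h=1$. Suppose that*
$$|E^0[h^{T,\omega}F^2]|\le L^{|T|}E^0[hF^2] \tag{3}$$
*for all $T\subseteq[k]$, $\omega\in\Omega^T$, and $F\in V_D^0$. Then $\mathrm{SOS}_D\ge E^0[h\Phi]-2\delta$, except with probability*
$$2k(2N|\Omega|^2)^k\exp\Big(-\frac N{128B^2(12kL^2)^4}\Big)+4k\exp\Big(-\frac{N\delta^2}{32k^2L^2}\Big). \tag{4}$$

**Proof.** Write $G\succeq_jG'$ if $E^j[(G-G')F^2]\ge0$ for all $F\in V_D^j$. We maintain the whole family of inequalities
$$(1+j/k)L^{|T|}h\pm h^{T,\omega}\succeq_j0\qquad\text{for all }T\subseteq\{j+1,\dots,k\},\ \omega\in\Omega^T. \tag{5}$$
For $j=0$ this is (3). The case $T=\emptyset$ gives $h\succeq_j0$.

Condition on the first $j$ lists, assume (5), and let $b=j+1$. We apply Lemma 1 with the following spaces.

* $\mathcal H$ consists of the functions in $V_D^j$ that ignore slot $b$, with $\|F\|^2=E^j[hF^2]$.
* $W$ is spanned by the $(A,R)$-local functions that ignore slot $b$ and have $|A|\le D-1$ and $|R|\le D$.
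* $U$ is spanned by the $(A,R)$-local functions with $b\notin A$ and $|A|,|R|\le D$, viewed as maps from the value of slot $b$ to $\mathcal H$.

The elements of $V_D^j$ are exactly the maps $u+w$ with $u\in U$ and $w:\Omega\to W$. If $\omega_1,\dots,\omega_N$ are the columns in list $b$, every element of $V_D^{j+1}$ has the form $i\mapsto u(\omega_i)+w_i$.

Fix one of the functions that (5) concerns at the next stage,
$$G=\Big(1+\frac{j+1}k\Big)L^{|T|}h\pm h^{T,\omega},\qquad T\subseteq\{j+2,\dots,k\}.$$
Let $G_{\omega'}(F)=E^j[G^{b,\omega'}F^2]$ for $F\in\mathcal H$. Applying (5) to $\{b\}$ and to $T\cup\{b\}$ gives
$$|G_{\omega'}(F)|\le6L^{|T|+1}\|F\|^2 .$$
Let $\bar h$ be the average of $h$ over slot $b$. Averaging (5) for the set $\{b\}$ gives $2Lh\succeq_j\bar h$. Therefore
$$G\succeq_j\frac{L^{|T|}}k\,h\succeq_j\frac{L^{|T|-1}}{2k}\,\bar h .$$
This is (2) with $\eta=L^{|T|-1}/(2k)$, because $E^j[\bar hF^2]=E_{\omega'}\|F^{b,\omega'}\|^2$.

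Lemma 1 now applies with $M/\eta=12kL^2$ and gives $G\succeq_{j+1}0$. There are at most $2(|\Omega|+1)^k$ choices of $G$, and $\dim U\le(N|\Omega|)^k$. Summing over these choices and the $k$ stages gives the first term of (4).

It remains to follow $Z_j=E^jh$ and $Y_j=E^j[h\Phi]$. Both $\Phi^{b,\omega'}$ and $1-\Phi^{b,\omega'}$ are sums of squares from $V_D^j$. So (5) gives
$$|E^j[h^{b,\omega'}\Phi^{b,\omega'}]|\le2L\,E^j[h\Phi^{b,\omega'}]\le2LZ_j .$$
The expectation on the left has mean $Y_j$ over $\omega'\sim\mu$, and its average over list $b$ is $Y_{j+1}$. By Hoeffding's inequality, $|Y_{j+1}-Y_j|\le\delta Z_j/(2k)$, except with probability $2e^{-N\delta^2/(32k^2L^2)}$. The same holds for $|Z_{j+1}-Z_j|$. These events give the second term of (4).

It follows that $0<Z_j\le2$ throughout, that $Z_k\le1+\delta$, and that $Y_k\ge\max(0,Y_0-\delta)$. Local functions of a solution restrict to local functions on the product of the lists. Hence $\tilde EF=E^k[hF]/Z_k$ is a pseudo-expectation of level $D$, and $\tilde E\Phi\ge Y_0-2\delta$. ■

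### 2.5. Lower bound for arbitrary scores

To construct $h$ we need a bounded formula for the projection onto $V_t^0$. Identify $\Omega^k$ with the set of $m\times k$ matrices. The *cross* $[A,R]$ is the set of entries that lie in a slot of $A$ or in a row of $R$. The next proof adapts Buss's kernel for vertex cover (Buss and Goldsmith, 1993).

**Lemma 2.** *For $t\ge1$, the orthogonal projection onto $V_t^0$ has the form $\Pi_t=\sum_\Gamma c_\Gamma E_\Gamma$, where $\sum_\Gamma|c_\Gamma|\le(3km)^{4t^2}$. Whenever $c_\Gamma\ne0$, there are $A$ and $R$ with $|A|\le t$, $|R|\le2t^2$, and $[A,\emptyset]\subseteq\Gamma\subseteq[A,R]$.*

**Proof.** Call a cross *small* if $|A|,|R|\le t$. Let $\mathcal A$ be the family of subsets of small crosses. The projection keeps exactly the components indexed by $\mathcal A$. So it suffices to find coefficients with
$$\mathbf 1[\alpha\in\mathcal A]=\sum_\Gamma c_\Gamma\mathbf 1[\alpha\subseteq\Gamma]. \tag{6}$$
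They exist and are unique, since the functions on the right form a triangular basis. We compute them in two ways.

First, inclusion–exclusion shows that only intersections $\Gamma=\bigcap_i[A_i,R_i]$ of small crosses occur. Let $A=\bigcap_iA_i$. Entries of $\Gamma$ in slots outside $A_1$ lie in the rows $R_1$. Entries in a slot $a\in A_1\setminus A$ lie in the rows $R_i$, for any $i$ with $a\notin A_i$. Thus $t+t^2\le2t^2$ rows suffice.

Second, scan the entries of $\alpha\in\mathcal A$ in a fixed order. Keep an entry unless its slot or its row already contains $t+1$ kept entries. Let $K$ be the kept set. Let $\Gamma(K)$ consist of $K$ and all entries preceded by $t+1$ members of $K$ in their slot or in their row. By induction along the order, the sets with kept set $K$ are exactly those with $K\subseteq\alpha\subseteq\Gamma(K)$.

A small cross containing $K$ must include every slot and row that has $t+1$ members of $K$. So it contains $\Gamma(K)$, and these intervals partition $\mathcal A$. Each slot and row has at most $t+1$ kept entries, so $|K|\le2t(t+1)\le4t^2$. The indicator of an interval is
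$$\sum_{K'\subseteq K}(-1)^{|K'|}\mathbf 1[\alpha\subseteq\Gamma(K)\setminus K'].$$
Hence $\sum_\Gamma|c_\Gamma|\le\sum_{|K|\le4t^2}2^{|K|}\le(2km+1)^{4t^2}$. ■

Let $P$ be a law on $\Sigma^k$, describing a pattern in one sample. Call it *$\kappa$-bounded* if $1/\kappa\le P(x)/q^k(x)\le\kappa$ for all $x$. Let $\rho$ be the density, relative to $\mu^k$, of a matrix with $m$ independent rows from $P$. Let $\rho_A$ be its marginal density on the slots $A$.

Put $\ell=n^{1/50}$. A matrix is *$A$-quiet* if
$$\rho_{S\cup\{a\}}\le\ell\rho_S\qquad\text{for all }a\in A,\ S\subseteq A\setminus\{a\}.$$
It is *quiet* if it is $A$-quiet whenever $|A|\le3D$. In a quiet matrix, adding a gene to a small set raises the likelihood ratio by much less than the number of candidate genes.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $D\ge1$ and $0<\delta<1/4$, let $P$ be $\kappa$-bounded, and assume*
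$$D^2\ln\frac{km\kappa}{p\delta}\le c_0\ln n. \tag{7}$$
*Suppose that a matrix with $m$ independent rows from $P$ is quiet with probability at least $1-\delta$. Then, for any score $\varphi$, with probability at least $1-1/n$ over the background data,*
$$\mathrm{SOS}_D\ge E_P\varphi-4\delta .$$

**Proof.** Write $E$ for $E^0$. Let $\rho'=\rho\,\mathbf 1[\text{quiet}]$ and $\sigma_A=\rho_A\mathbf 1[A\text{-quiet}]$. Then $\sigma_\emptyset=1$, and
$$\sigma_{A'}\le\ell^{|A'\setminus A|}\sigma_A\quad(A\subseteq A'),\qquad E_{[A,R]}\,\rho'\le\kappa^{2|R|}\sigma_A\quad(|A|\le3D). \tag{8}$$
The first inequality follows from the definition of quietness. For the second, note that the rows are independent, and that the density of a full row is at most $\kappa^2$ times any of its marginal densities.

Define
$$\sigma=(k+1)^{-D}\sum_{|A|\le D}\sigma_A,\qquad h_0=\Pi_{3D}\,\rho',\qquad h=h_0+\delta\sigma .$$
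Let $F\in V_D^0$. The functions $1$, $\Phi$, and $F^2$ lie in $V_{3D}^0$, and $E\sigma\le1$. Therefore
$$1-\delta\le Eh\le1+\delta,\qquad E[h\Phi]\ge\max(0,E_P\varphi-\delta),\qquad E[hF^2]\ge\delta E[\sigma F^2]. \tag{9}$$
This gives (3) for $T=\emptyset$. Put $\Lambda=(3km\kappa)^{40D^2}$. We claim that, for nonempty $T$,
$$|E[h_0^{T,\omega}F^2]|\le\Lambda\ell^{3|T|}E[\sigma F^2]. \tag{10}$$

*Case $|T|>D$.* Lemma 2 and (8) give $|h_0|\le(3km\kappa)^{36D^2}\ell^{3D}$ at every point. Since $1\le(k+1)^D\sigma$, (10) follows.

*Case $|T|\le D$.* Average $F^2$ over the slots in $T$, and multiply by the indicator that these slots equal $\omega$. The result lies in $V_{3D}^0$, so it has the same inner product with $h_0$ as with $\rho'$. That is,
$$E[h_0^{T,\omega}F^2]=E[(\rho')^{T,\omega}F^2]\ge0 .$$
Write $F=\Pi_DF=\sum_\Gamma c_\Gamma E_\Gamma F$. For each $\Gamma$, take $A$ and $R$ from Lemma 2. Condition on the cross $[A\cup T,R]$ and use (8):
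$$E[(\rho')^{T,\omega}(E_\Gamma F)^2]\le\kappa^{4D^2}\ell^{|T|}E[\sigma_{A\setminus T}(E_\Gamma F)^2]\le\kappa^{4D^2}\ell^{|T|}E[\sigma_{A\setminus T}F^2].$$
The last step is Jensen's inequality, which applies because $\sigma_{A\setminus T}$ depends only on entries in $\Gamma$. Now $\sigma_{A\setminus T}\le(k+1)^D\sigma$. The triangle inequality in $L^2((\rho')^{T,\omega})$ costs a further factor $(\sum_\Gamma|c_\Gamma|)^2\le(3km)^{8D^2}$. This proves (10).

By (8) we also have $0\le\sigma^{T,\omega}\le\ell^{|T|}(k+1)^D\sigma$. Together with (9) and (10), this shows that $h/Eh$ satisfies (3) with $L=2\Lambda\ell^3/\delta$.

Under (7), each of $k$, $\ln|\Omega|$, $B$, $\Lambda$, and $1/\delta$ is $n^{O(c_0)}$. Thus $L^8=n^{24/50+O(c_0)}$. Both exponents in (4) have magnitude at least $n^{26/50-O(c_0)}$, while the logarithms of the prefactors are at most $n^{O(c_0)}\ln n$. Condition (7) also forces $n\ge2^{1/c_0}$, so (4) is at most $1/n$ for small $c_0$. Theorem 3 gives
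$$\mathrm{SOS}_D\ge E[h\Phi]/Eh-2\delta\ge E_P\varphi-4\delta. \qquad ■$$

**Corollary 1.** *Let $P$ be exchangeable and $\kappa$-bounded. Suppose that any $t-1$ of its coordinates have law $q^{t-1}$, where $t\ge2$. Assume $1\le D\le k/6$, $0<\delta<1/4$, and (7) with $c_0$ small enough. If*
$$m\le\frac{k^t\ln n}{100\,t\,\kappa^2(3D)^{t-1}},$$
*then $\mathrm{SOS}_D\ge E_P\varphi-4\delta$ with probability at least $1-1/n$.*

**Proof.** Let $\varrho=P/q^k$, with marginals $\varrho_S$, and let $W_j=\sum_{|\alpha|=j}\|\varrho^{=\alpha}\|^2$. Then $\sum_jW_j\le\kappa$, and $W_j=0$ for $0<j<t$. Take $a\notin S$ with $s=|S|+1\le3D$. By exchangeability,
$$E_P\frac{\varrho_{S\cup\{a\}}}{\varrho_S}-1=E_{q^k}\frac{(\varrho_{S\cup\{a\}}-\varrho_S)^2}{\varrho_S}\le\kappa\sum_{j\ge t}W_j\frac{\binom{s-1}{j-1}}{\binom kj}\le\kappa\sum_{j\ge t}W_j\frac js\Big(\frac sk\Big)^j .$$
Since $s/k\le1/2$, the quantity $j(s/k)^j$ is nonincreasing in $j$. The right side is therefore at most $\kappa^2ts^{t-1}/k^t$.

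Over $m$ independent rows from $P$, the ratio $\rho_{S\cup\{a\}}/\rho_S$ thus has mean at most $n^{1/100}$. By Markov's inequality and a union bound, the matrix fails to be quiet with probability at most $k(k+1)^{3D}n^{-1/100}$. By (7) this is at most $\delta$, so Theorem 4 applies. ■

## 3. RESULTS

### 3.1. Cancer pathways

A small fraction of samples with several mutations can cancel all pairwise evidence of exclusivity. This gives the lower bound that matches Theorem 1(b).

**Theorem 5.** *Assume $q(1)=1/k$ and (1). If $m\le ck^3\ln n/D^2$, then with probability at least $1-1/n$ the best XOR has $\mathrm{SOS}_D\ge1-\varepsilon$. In particular, the level-$D$ Lasserre relaxation of the ILP has value at least $(1-\varepsilon)m$.*

**Proof.** Let $\delta=\varepsilon/6$ and $s=\lceil1/\delta\rceil+1$. By (1) we may assume $k\ge s$. Let $P_0$ be the exchangeable law whose number of ones is
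$$0\ \text{ with probability }\frac{1-1/k}s,\qquad s\ \text{ with probability }\frac{1-1/k}{s(s-1)},\qquad 1\ \text{ otherwise}.$$
This count has mean 1 and second factorial moment $1-1/k$. Hence the coordinates of $P_0$ are pairwise independent with mean $1/k$. Also $E_{P_0}\varphi\ge1-1/(s-1)\ge1-\delta$.

Under $q^k$, each of the counts $0,1,s$ has probability at least $1/(es^s)$. Thus $P=(1-\delta)P_0+\delta q^k$ is $\kappa$-bounded with $\kappa=es^s$, and $E_P\varphi\ge1-2\delta$. For small $c$, condition (1) and the bound on $m$ imply (7). Corollary 1 with $t=3$ gives $\mathrm{SOS}_D\ge1-6\delta$. ■

Given $f\in(1/2,1)$, choose $\varepsilon<\min(f-\frac12,1-f)$. Theorems 1, 2, and 5 then give the following sample sizes for certifying that the optimum is below $f$, under (1).

| Program | Exhaustive search | Level $D$ |
|---|---|---|
| Strict exclusivity ($\mathrm{LAS}_D$) | $O(k\ln n)$ | $\Theta(k^2\ln n/D)$ |
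| Best XOR ($\mathrm{SOS}_D$) | $O(k\ln n)$ | $\Theta(k^3\ln n/D^2)$ |

The lower bounds use only $n$ background genes, so they persist when other genes are added. In particular, suppose that the data also contain a true pathway with exclusivity $f$. Below the threshold of Theorem 5, the relaxation gives a higher value to a pseudo-expectation supported entirely on background genes than to that pathway.

### 3.2. Arbitrary symmetric scores

For an exchangeable law $P$ on $\Sigma^k$, let $P_D$ be its marginal on $D$ coordinates. Define
$$v(D,\beta)=\max\big\{E_P\varphi:\ P\text{ exchangeable},\ \ \beta\,\mathrm{KL}(P_D\,\|\,q^D)\le D\big\}.$$
The constraint is the first-moment condition for some $D$ background genes to display the pattern $P_D$ in $\beta\ln n$ samples.

**Theorem 6.** *Fix $k$, $q$, a symmetric score $\varphi$, a level $1\le D\le k/6$, and $\beta,\varepsilon>0$. Let $m=\lceil\beta\ln n\rceil$. With probability tending to 1 as $n\to\infty$,*
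$$v(6D,200\beta)-\varepsilon\ \le\ \mathrm{SOS}_D\ \le\ v(D,\beta)+\varepsilon .$$

**Proof.** *Upper bound.* Fix $\gamma>0$. By the method of types (Cover and Thomas, 2006, Theorem 11.2.1), the empirical law of $D$ given genes has divergence more than $x$ from $q^D$ with probability at most $(m+1)^{|\Sigma|^D}e^{-mx}$. So, with probability tending to 1, every $D$-tuple of distinct genes has divergence at most $D/\beta+\gamma$.

Given a pseudo-expectation, put
$$P(x)=\frac1m\sum_r\tilde E\,\mathbf 1\big[(X_{r,g_1},\dots,X_{r,g_k})=x\big].$$
Local indicators are squares, so $P$ is a probability law, and $E_P\varphi=\tilde E\Phi$. For the same reason, $\tilde E$ induces a probability law on the genes in any $D$ slots. The marginal of $P$ on those slots is therefore a mixture of empirical laws of $D$-tuples.

By convexity, the symmetrization of $P$ has a $D$-marginal of divergence at most $D/\beta+\gamma$. Its score is unchanged. By compactness, this score is at most $v(D,\beta)+\varepsilon$ when $\gamma$ is small enough.

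*Lower bound.* Let $\delta=\min(\varepsilon,1)/5$. Take a maximizer for $v(6D,200\beta)$ and mix it with $q^k$, giving weight $\delta$ to $q^k$. The resulting law $P$ is $\kappa$-bounded for a constant $\kappa$. It still satisfies the divergence constraint, and it loses at most $\delta$ in score. Put
$$I_s=\mathrm{KL}(P_s\|q^s)-\mathrm{KL}(P_{s-1}\|q^{s-1})=-E_P\ln q(x_1)-H(x_s\mid x_1,\dots,x_{s-1}),$$
where $H$ is entropy under $P$. These increments are nonnegative. They are nondecreasing, because $P$ is exchangeable and conditioning reduces entropy. Hence
$$3D\,I_{3D}\le\mathrm{KL}(P_{6D}\|q^{6D})\le\frac{6D}{200\beta},$$
so $I_s\le1/(100\beta)$ for all $s\le3D$.

For $|S|<3D$ and $a\notin S$, the quantity $\ln(\rho_{S\cup\{a\}}/\rho_S)$ is a sum of $m$ independent bounded terms with mean $I_{|S|+1}$. By the law of large numbers, it is at most $(\ln n)/50$ with probability tending to 1. The number of pairs $(S,a)$ is constant, so the matrix is quiet with probability tending to 1. Condition (7) holds for large $n$, and Theorem 4 gives $\mathrm{SOS}_D\ge v(6D,200\beta)-5\delta$. ■

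The upper bound uses only the empirical laws of sets of $D$ genes and the nonnegativity of probabilities. The lower bound shows that semidefinite reasoning improves on this by at most a factor 6 in the level and a factor 200 in the sample size, whatever the symmetric score.

## 4. CONCLUSION

The number of samples needed to rule out a pathway depends on the computation allowed for the proof. For the sum-of-squares hierarchy, with background rate $1/k$ and in the range (1), we have determined this dependence up to constant factors for strict and for error-tolerant exclusivity. For fixed $k$, the convex program $v(D,\beta)$ gives the corresponding answer for every symmetric per-sample score.

The lower bounds concern this hierarchy and not all algorithms. They do not preclude a method that finds a pathway under further modeling assumptions without bounding the optimum. They are also asymptotic, and their constants are not intended for the design of a study. Open directions include relaxing the second condition in (1), allowing dependent background mutations, and determining the threshold for strict exclusivity with coverage exactly 1.
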